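# Subsampled Fourier and Hadamard Matrices: Minimum Conic Singular Values and Sharp Uncertainty Principles in the Linear Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly subsampled Fourier, cosine and Hadamard transforms are used in compressed sensing as fast substitutes for isotropically random orthogonal (i.r.o.) matrices. We show that the minimum conic singular value, which governs the error of the constrained LASSO under worst-case noise, separates these ensembles. Let the number of measurements $m$ and the sparsity $k$ be proportional to the dimension $n$, strictly inside the recovery region, and let the support and signs be random. The value is then of order $(\log n)^{-1/2}$ for the Fourier and cosine transforms and $(\log n\log\log n)^{-1/2}$ for the Walsh–Hadamard transform, against order $1$ for i.r.o. matrices. The lower bounds combine a recent noiseless recovery theorem with an uncertainty principle, which is our main result. We prove that a random fixed proportion of the rows of the Fourier matrix, of any length, is a restricted isometry up to the optimal sparsity $cn/\log n$. This removes the $\log\log n$ factor from the Bourgain–Talagrand theorem for the trigonometric system. The lower isometry bound holds with the conjectured number $m=O(k\log n)$ of rows whenever $m\ge n/(\log n)^{K}$, for any fixed $K$.

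## I. INTRODUCTION

### A. Setup

A $k$-sparse vector $x_0$ is observed through $y=Ax_0+z$, where the $m\times n$ matrix $A$ has orthonormal rows. The constrained LASSO returns

$$\hat x\in\arg\min\{\|y-Ax\| : \|x\|_1\le\|x_0\|_1\}.$$

Let $T(x_0)$ be the closed cone generated by $\{w:\|x_0+w\|_1\le\|x_0\|_1\}$. The *minimum conic singular value* (mCSV) is

$$\sigma_{\min}(A;x_0)=\min\{\|Aw\| : w\in T(x_0),\ \|w\|=1\}.$$

The supremum of $\|\hat x-x_0\|/\|z\|$ over noise vectors and minimizers is exactly $1/\sigma_{\min}$. Indeed, $A\hat x$ is the projection of $y$ on a convex set containing $Ax_0$, so $\|A(\hat x-x_0)\|\le\|z\|$. Conversely, the noise $z=Aw$ makes any feasible $x_0+w$ a minimizer.

We compare two models for $A$.

(a) *I.r.o.*: $A$ is uniformly distributed over the matrices with orthonormal rows.

(b) *Subsampled transforms*: $A$ consists of $m$ random rows of the discrete Fourier (DFT), discrete cosine (DCT) or Walsh–Hadamard (HDM) matrix.

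### B. Background

*1) No noise, or Gaussian noise:* Following Oymak and Hassibi [2], Thrampoulidis and Hassibi [1] computed the small-noise LASSO error of i.r.o. matrices. They also bounded the mCSV below by a constant in the linear regime. In their simulations, DCT and HDM matrices have the same error as i.r.o. matrices under Gaussian noise. Universality theorems for regularized regression appear in [3]. Chen et al. [4] recently proved that all these ensembles share the Gaussian noiseless phase transition. These results leave open whether the agreement extends to the mCSV.

*2) Worst-case noise:* The usual route to the mCSV is the restricted isometry property (RIP). After Candès and Tao [5] and Rudelson and Vershynin [6], Haviv and Regev [7] showed that $O(k\log^2k\log n)$ rows suffice. For the DFT the conjectured number is $O(k\log n)$ [6]. For HDM that is false, since order $k\log k\log(n/k)$ is necessary in a wide range of $k$ [8]. As we recall it, a 2026 preprint of Burstein et al. [9] attains this last order by an entropy descent. We do not use that result.

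When $m$ is proportional to $n$, the question predates compressed sensing. Bourgain and Talagrand [10] showed that $\|g\|_{L^2}\le C\sqrt{\log n\log\log n}\,\|g\|_{L^1}$ on the span of a small random proportion of $n$ bounded orthonormal functions. Guédon et al. [11] treated all proportions, with a higher power of $\log\log n$. A factor $\sqrt{\log n}$ is necessary.

All these upper bounds also apply to HDM. They therefore cannot go beyond sparsity $n/(\log n\log\log n)$.

### C. Contribution

Theorem II.1 determines the order of the mCSV in the linear regime, for random support and signs, throughout the interior of the recovery region.

| Ensemble | mCSV | Worst-case normalized squared error |
|---|---|---|
| i.r.o. [1] | $1$ | $1$ |
| DFT, DCT | $(\log n)^{-1/2}$ | $\log n$ |
| HDM | $(\log n\log\log n)^{-1/2}$ | $\log n\log\log n$ |

The middle row requires an uncertainty principle that fails for HDM. Theorems II.2 and II.3 supply it: for the DFT, the DCT and the trigonometric system, the right sparsity is $n/\log n$. We claim no novelty for the HDM case of Theorem II.2, and prove it for completeness.

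### D. Approach

We describe the spectrum of each approximately sparse vector by short binary strings and take a union bound. A generic argument names a fraction of about $\log\log n/\log n$ of the significant frequencies, at $\log n$ bits each. This is too expensive by a factor $\log\log n$.

We first name only a fraction $O(1/\log n)$ of them. From these we construct a short *list* that contains most of the others, which can then be named cheaply. For large Fourier coefficients the list comes from additive relations, through a geometric argument that uses the absence of torsion in $\mathbb Z$. For small coefficients it comes from the spectrum of a randomly thinned Riesz product.

Several ingredients are borrowed:

- The decomposition into levels follows [7], and the lists are in the spirit of the container method [12].
- The approximation step is the $p$-norm algorithm of online learning [13]. The use of one descent budget for all levels should, to our recollection, be credited to [9].
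- The normalization in Lemma A.1 is due to Barthe and Forster [14]. Its use on short linear relations follows [15].
- Imaginary Riesz products go back to Salem and Zygmund [16].
- Green [17] found the same contrast between $\log n$ and $\log n\log\log n$ for cliques in random Cayley graphs, using Freiman dimension.
- Krahmer and Stöger [18] exhibited small mCSVs in low-rank problems by perturbing null vectors, as we do in Section III-A.

## II. RESULT

### A. Setup

*1) Assumptions:* Write $e(\theta)=e^{2\pi i\theta}$. Let $U$ be one of the following $n\times n$ unitary matrices.

- DFT, over $\mathbb C$: $U_{bj}=n^{-1/2}e(-bj/n)$ for $0\le b,j<n$.
- DCT, over $\mathbb R$: $U_{0j}=n^{-1/2}$, and $U_{bj}=(2/n)^{1/2}\cos\frac{\pi b(2j+1)}{2n}$ for $1\le b<n$.
- HDM, over $\mathbb R$: $U_{bj}=n^{-1/2}(-1)^{b\cdot j}$ for $b,j\in\mathbb F_2^{\log_2 n}$.

The matrix $A$ consists of the rows of $U$ in a uniformly random $m$-set $\Omega$. Put $\delta=m/n$ and

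$$\ell_n=\log n\ \ \text{(DFT, DCT)},\qquad \ell_n=\log n\log\log n\ \ \text{(HDM)}.$$

*2) Large system limit:* "With high probability" (w.h.p.) refers to $n\to\infty$. The *linear regime* is $\delta\to\delta_0\in(0,1)$ and $k/n\to\rho\in(0,1)$.

*3) Terminology:* A *random signal* has a uniformly random support of size $k$ and independent uniform signs (phases, over $\mathbb C$), all independent of $A$. Its amplitudes are arbitrary positive numbers. The Donoho–Tanner threshold is

$$\Delta(\rho)=\min_{a>0}\big\{\rho(1+a^2)+(1-\rho)\,\mathbb E(|Z|-a)_+^2\big\},$$

where $Z$ is a real or complex Gaussian, according to the field, with $\mathbb E|Z|^2=1$.

### B. Results

**Theorem II.1 (Minimum conic singular value).** In the linear regime there are $c,C>0$, independent of $n$, such that:

(a) W.h.p., every $x_0$ with exactly $k$ nonzero entries satisfies $\sigma_{\min}(A;x_0)\le C/\sqrt{\ell_n}$.

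(b) If $\delta_0>\Delta(\rho)$ and $x_0$ is a random signal, then w.h.p. $\sigma_{\min}(A;x_0)\ge c/\sqrt{\ell_n}$.

**Theorem II.2 (Uncertainty principle).** Fix $\eta\in(0,1)$ and an integer $K\ge1$, and let $\delta\ge(\log n)^{-K}$.

(a) There is $c=c(\eta,K)>0$ such that, for large $n$, with probability at least $1-1/n$, every unit vector $x$ with $\|x\|_1^2\le cm/\ell_n$ satisfies

$$(1-\eta)\delta\le\|Ax\|^2\le\delta+\eta .$$

(b) If also $\delta\le\delta_1<1$, then w.h.p. $\ker A$ contains a unit vector with $\|x\|_1^2\le Cm/\ell_n$, where $C=C(\delta_1,K)$.

**Theorem II.3 (Trigonometric system).** Fix $\eta\in(0,1)$ and an integer $K\ge1$, and let $(\log n)^{-K}\le\delta\le1$. Let $\zeta_1,\dots,\zeta_n$ be independent, centered, and valued in $[-\delta,1]$. There is $c=c(\eta,K)>0$ such that, for large $n$, with probability at least $1-n^{-3}$,

$$-\eta\delta\le\sum_{b=1}^n\zeta_b|\hat g(b)|^2\le\eta \tag{1}$$

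for every real function $g$ on $\mathbb R/\mathbb Z$ with $\|g\|_{L^2}\le1$ and $\|g\|_{L^1}^2\le c\delta/\log n$.

### C. Remarks

*Restricted isometry:* A $k$-sparse unit vector has $\|x\|_1^2\le k$. So for $m$ proportional to $n$, the DFT and DCT have the RIP, with any prescribed constant, for $k\le cn/\log n$.

*Uniform recovery:* Unit vectors in $T(x_0)$ satisfy $\|w\|_1^2\le4k$. Suppose $m\ge n/(\log n)^K$ and $m\ge(4/c)k\log n$. Then the DFT and DCT have $\sigma_{\min}^2\ge(1-\eta)m/n$ for all $k$-sparse $x_0$ simultaneously.

*The Bourgain–Talagrand theorem:* Discard each frequency in $\{1,\dots,n\}$ independently with a fixed probability $\delta\in(0,1)$. Apply (1) to real parts, with $\zeta_b=\mathbf 1\{b\text{ discarded}\}-\delta$ and $\eta<1/4$. W.h.p., every polynomial on the remaining frequencies satisfies

$$\|g\|_{L^2}\le C\sqrt{(\log n)/\delta}\ \|g\|_{L^1}.$$

The Fejér kernel of Section III-B shows that $\sqrt{\log n}$ cannot be improved.

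*Scope:* Theorem II.1 concerns worst-case noise, so it is consistent with the simulations of [1]. We do not identify leading constants. We do not prove the $k\log n$ conjecture for $m$ below $n/\mathrm{polylog}\,n$. Theorem II.1(b) is the only statement that relies on the preprint [4].

## III. PROOF OUTLINE

This section reduces the three theorems to Lemmas III.1 and III.2, which are proved in the Appendix.

### A. From Theorem II.2 to Theorem II.1

*Upper bound.* Take the null vector $x$ of Theorem II.2(b) and set

$$w=x-\frac{\|x\|_1}{k}\operatorname{sgn}(x_0).$$

The derivative of $\|\cdot\|_1$ at $x_0$ in the direction $w$ is at most $\|x\|_1-\|x\|_1=0$, so $w\in T(x_0)$. Put $\alpha=\|x\|_1/\sqrt k=O(\ell_n^{-1/2})$. Then $\|Aw\|\le\alpha$ and $\|w\|\ge1-\alpha$, which proves (a).

*Lower bound.* We use the following result [4, Thm. 1 and Prop. 3].

> Let $U$ be orthogonal or unitary with entries $O(n^{-1/2})$, and let $A$ be a uniform sample of $m$ of its rows. Assume the linear regime with $\delta_0>\Delta(\rho)$, and let $x_0$ be a random signal. There is $\kappa>0$, independent of $n$, such that w.h.p. $\|x_0+h\|_1-\|x_0\|_1\ge\kappa\|h\|_1$ for all $h\in\ker A$.

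Suppose $\|x_0+w\|_1\le\|x_0\|_1$, and write $w=h+A^*Aw$ with $h\in\ker A$. Then

$$\kappa\|h\|_1\le\|A^*Aw\|_1\le\sqrt n\,\|Aw\|.$$

Hence $\|w\|_1\le(1+1/\kappa)\sqrt n\,\|Aw\|$, and this extends to $T(x_0)$ by homogeneity and continuity.

Now let $w\in T(x_0)$ be a unit vector. If $\|w\|_1^2>cm/\ell_n$, the last inequality gives $\|Aw\|\ge c'/\sqrt{\ell_n}$. Otherwise Theorem II.2(a) with $\eta=1/2$ gives $\|Aw\|^2\ge\delta/2$. ∎

### B. Null vectors: proof of Theorem II.2(b)

We can couple $\Omega$ so that w.h.p. it lies in a Bernoulli set $\Omega'$ of density $\delta'=\min\{2\delta,(1+\delta_1)/2\}$. Put $\beta=-\log(1-\delta')$, which is of order $\delta$.

*DFT and DCT.* Let $r=\lfloor(\log n)/(4\beta)\rfloor$. A block of $2r-1$ consecutive rows misses $\Omega'$ with probability at least $n^{-1/2}$. There are $n^{1-o(1)}$ disjoint blocks avoiding row $0$, so w.h.p. one of them misses $\Omega'$.

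Place the sequence $f=(1,2,\dots,r,\dots,2,1)$ on that block and set $x=U^*f\in\ker A$. Let $\theta_j=j/n$ for the DFT and $\theta_j=(2j+1)/(4n)$ for the DCT. By discrete orthogonality,

$$\|x\|_1\le\sqrt{2/n}\,\sum_j\Big|\sum_{b=0}^{r-1}e(b\theta_j)\Big|^2\le\sqrt{8n}\,r .$$

Since $\|x\|^2\ge r^3/2$, we get $\|x\|_1^2/\|x\|^2\le16n/r=O(m/\log n)$.

*HDM.* We use subspaces, as in [8], [17]. Let $d$ be the largest integer with $2^d\beta\le\frac14(d+1)\log n$. Then $2^d$ is polylogarithmic in $n$ and at least $c\ell_n/\delta$. Let $Y$ count the $d$-dimensional affine subspaces that miss $\Omega'$.

Two independent uniform $d$-dimensional affine subspaces share $l+1$ affinely independent points with probability at most $(4^d/n)^{l+1}\le n^{-(l+1)/2}$. Since $2^l/(l+1)$ is nondecreasing,

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le1+\sum_{l=0}^dn^{-(l+1)/2}e^{\beta2^l}\le1+\sum_{l\ge0}n^{-(l+1)/4}\to1 .$$

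So w.h.p. such a subspace exists. The transform of its indicator is a null vector with $n/2^d=O(m/\ell_n)$ nonzero entries. ∎

### C. Lists: proof of Theorem II.3

Let $\chi_1,\dots,\chi_n$ be orthonormal functions on a probability space, with $|\chi_b|\le1$. Let $\mathcal G(\tau)$ be the set of real $g$ with $\|g\|_{L^2}\le1$ and $\|g\|_{L^1}^2\le\tau$. Write $f_b=\langle g,\chi_b\rangle$, so that $|f_b|\le\sqrt\tau$.

A *level* is a power of two $\lambda\in[1/n,\sqrt\tau]$. Put $B_\lambda=\{b:\lambda\le|f_b|<2\lambda\}$.

**Definition III.1.** A *decoder* is a map, independent of $g$, that assigns a subset of $[n]$ to each pair of a level and a binary string. The class $\mathcal G(\tau)$ is *$(\varepsilon,Q)$-listable* if some decoder has the following property. For each $g\in\mathcal G(\tau)$ there are strings, of lengths $s_\lambda$, whose decoded sets $C_\lambda$ satisfy

$$\sum_\lambda\lambda^2|B_\lambda\setminus C_\lambda|\le\varepsilon,\qquad\sum_\lambda\lambda^2s_\lambda\le\varepsilon\delta,\qquad\sum_\lambda\lambda^2|C_\lambda|\le Q .$$

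We call these three sums the *loss*, the *cost* and the *size*.

**Lemma III.1 (Lists give concentration).** Let $\mathcal G(\tau)$ be $(\varepsilon,Q)$-listable, with $1/n\le\varepsilon\le1/4$, $Q\ge1$ and $\tau\le e^{-2}$. Assume

$$\tau\log n\le\varepsilon\delta,\qquad\tau\log(1/\tau)\log(Q/\tau)\le\varepsilon^3\delta. \tag{2}$$

Let $\zeta_b$ be as in Theorem II.3. For large $n$, with probability at least $1-n^{-3}$, all $g\in\mathcal G(\tau)$ satisfy

$$-C\sqrt\varepsilon\,\delta\le\sum_b\zeta_b|f_b|^2\le C\sqrt\varepsilon,$$

where $C$ is an absolute constant.

**Lemma III.2 (Trigonometric lists).** Let $\chi_b(\theta)=e(b\theta)$ and $(\log n)^{-K}\le\delta\le1$. Let $0<\gamma\le1/2$ and $\tau=\gamma^6\delta/\log n$. For $n\ge n_0(\gamma,K)$, the class $\mathcal G(\tau)$ is $(C_K\gamma,(\log n)^{C_K})$-listable.

With these parameters, the left side of the second condition in (2) is $O(\delta(\log\log n)^2/\log n)$. So (2) holds for large $n$, and taking $\gamma$ small proves Theorem II.3. ∎

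### D. From functions to matrices: proof of Theorem II.2(a)

Select the rows independently with probability $\delta$, and let $\zeta_b$ be the centered selectors. Conditioning on exactly $m$ selected rows multiplies failure probabilities by at most $n+1$. It therefore suffices to prove the bounds (1) for $\sum_b\zeta_b|(Ux)_b|^2$.

*HDM.* Regard $g=\sqrt n\,x$ as a function on the cube. The trivial lists $C_\lambda=[n]$ have zero loss, zero cost and size at most $n$. Condition (2) holds for $\tau=c\delta/(\log n\log\log n)$, so Lemma III.1 applies.

*DFT and DCT.* For the DFT, let $\mu$ have mass $x_j/\sqrt n$ at $\theta_j$. For the DCT, let $\mu$ have mass $x_j/\sqrt{2n}$ at each of $\pm\theta_j$. In both cases $\hat\mu(b)=(Ux)_b$ for $1\le b<n$, and

$$\|\mu\|_{\rm TV}\le\sqrt{2/n}\,\|x\|_1,\qquad\sum_{|b|<2n}|\hat\mu(b)|^2\le4 .$$

Let $V$ be the de la Vallée Poussin kernel. It has $\|V\|_{L^1}\le3$ and $0\le\hat V\le1$, with $\hat V=1$ on $[-n,n]$ and $\hat V=0$ outside $(-2n,2n)$. Define

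$$g(\theta)=\tfrac23\operatorname{Re}\big[e(2n\theta)\,(\mu*V)(\theta)\big].$$

Then $\|g\|_{L^2}\le1$ and $\|g\|_{L^1}\le3\|x\|_1/\sqrt n$. Also $\hat g(2n+b)=(Ux)_b/3$ for $1\le b<n$.

Apply Theorem II.3 with $3n$ frequencies and $\eta/10$, putting $\zeta=0$ at the unused frequencies. Row $0$ contributes at most $\|x\|_1^2/n=o(\delta)$. ∎

## REFERENCES

[1] C. Thrampoulidis and B. Hassibi, "Isotropically random orthogonal matrices: Performance of LASSO and minimum conic singular values," arXiv:1503.07236.

[2] S. Oymak and B. Hassibi, "A case for orthogonal measurements in linear inverse problems," *ISIT*, 2014.

[3] R. Dudeja, S. Sen and Y. M. Lu, "Spectral universality in regularized linear regression with nearly deterministic sensing matrices," *IEEE Trans. Inf. Theory*, 2024.

[4] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

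[5] E. Candès and T. Tao, "Near-optimal signal recovery from random projections," *IEEE Trans. Inf. Theory*, 2006.

[6] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, 2008.

[7] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," *SODA*, 2016.

[8] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," *FOCS*, 2019.

[9] W. Burstein et al., preprint on restricted isometry of sampled Fourier and Hadamard matrices, 2026. Quoted from memory; see also the comparison table in arXiv:2612.01557.

[10] M. Talagrand, "Selecting a proportion of characters," *Israel J. Math.*, 1998.

[11] O. Guédon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, "Majorizing measures and proportional subsets of bounded orthonormal systems," *Rev. Mat. Iberoam.*, 2008.

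[12] J. Balogh, R. Morris and W. Samotij, *J. Amer. Math. Soc.*, 2015; D. Saxton and A. Thomason, *Invent. Math.*, 2015.

[13] C. Gentile, "The robustness of the $p$-norm algorithms," *Machine Learning*, 2003.

[14] F. Barthe, *Invent. Math.*, 1998; J. Forster, *J. Comput. Syst. Sci.*, 2002.

[15] Z. Dvir, S. Saraf and A. Wigderson, "Breaking the quadratic barrier for 3-LCCs over the reals," *STOC*, 2014.

[16] R. Salem and A. Zygmund, "On lacunary trigonometric series," *Proc. Natl. Acad. Sci.*, 1947.

[17] B. Green, "Counting sets with small sumset, and the clique number of random Cayley graphs," *Combinatorica*, 2005.

[18] F. Krahmer and D. Stöger, "On the convex geometry of blind deconvolution and matrix completion," *Comm. Pure Appl. Math.*, 2021.

## APPENDIX

### A. Preliminaries

From now on $\|\cdot\|_q$ applied to a function is its $L^q$ norm. We write $\lambda_b$ for the level of $b$, so $\sum_b\lambda_b^2\le1$. Since levels are dyadic,

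$$\sum_{\lambda\le\lambda'}\lambda\le2\lambda',\qquad\sum_{\lambda\le\lambda'}\lambda^2\le2\lambda'^2,\qquad\sum_\lambda\lambda^2\le2\tau. \tag{3}$$

For $q\ge2$ with conjugate exponent $q'$, Hölder's inequality gives

$$\|g\|_{q'}^2\le\tau^{1-2/q}\qquad(g\in\mathcal G(\tau)). \tag{4}$$

For $E\subset[n]$ let $g_E=\sum_{b\in E}f_b\chi_b$. Since $\|g_E\|_2^2=\langle g,g_E\rangle\le\|g\|_{q'}\|g_E\|_q$,

$$\|g_E\|_q\le\kappa\|g_E\|_2\quad\Longrightarrow\quad\|g_E\|_2^2\le\kappa^2\tau^{1-2/q}. \tag{5}$$

The symbol $\lesssim$ hides absolute constants in Section B, and constants depending only on $K$ in Sections C and D.

### B. Proof of Lemma III.1

*1) Descent.* Let $q=\log(1/\tau)$, and let $J(h)=\|h\|_q^{2-q}|h|^{q-2}h$ with $J(0)=0$. We use the standard smoothness inequality

$$\|h+h'\|_q^2\le\|h\|_q^2+2\operatorname{Re}\langle J(h),h'\rangle+(q-1)\|h'\|_q^2 .$$

By (4), the potential $\operatorname{Re}\langle g,h\rangle-\frac12\|h\|_q^2$ never exceeds $e^2\tau/2$.

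Start from $h=0$ and visit the levels in decreasing order. At level $\lambda$, while some $b\in C_\lambda$ has $|\langle g-J(h),\chi_b\rangle|>\varepsilon\lambda$, do the following. Choose $\omega\in\{\pm1,\pm i\}$ with $\operatorname{Re}\langle g-J(h),\omega\chi_b\rangle\ge\varepsilon\lambda/2$, and add $\frac{\varepsilon\lambda}{2q}\omega\chi_b$ to $h$.

Each update raises the potential by at least $\varepsilon^2\lambda^2/(8q)$. So the numbers $N_\lambda$ of updates satisfy

$$\sum_\lambda\lambda^2N_\lambda\lesssim\varepsilon^{-2}\tau\log(1/\tau). \tag{6}$$

When level $\lambda$ ends, the numbers $u^\lambda_b=\langle J(h),\chi_b\rangle$ satisfy $|u_b^\lambda-f_b|\le\varepsilon\lambda$ on $C_\lambda$.

*2) A minorant.* Let $E_\lambda$ consist of those $b\in C_\lambda$ with $\lambda/2\le|u^\lambda_b|\le3\lambda$ that lie in no earlier $E_{\lambda'}$. Put

$$y^\lambda_b=(|u^\lambda_b|-\varepsilon\lambda)^2\,\mathbf 1_{E_\lambda}(b),\qquad r_b=|f_b|^2-\sum_\lambda y_b^\lambda .$$

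On $E_\lambda$ we have $0\le r_b\le16\varepsilon|f_b|^2$. Every element of $B_\lambda\cap C_\lambda$ lies in some $E_{\lambda'}$. The indices in no $E_\lambda$ therefore have total energy at most $4\varepsilon+4/n$. Hence $r\ge0$ and $\sum_br_b\lesssim\varepsilon$, which gives

$$-C\varepsilon\delta\le\sum_b\zeta_br_b\le C\varepsilon. \tag{7}$$

*3) Encoding.* The updates at level $\lambda$ matter only as a multiset of $N_\lambda$ elements of $4|C_\lambda|$ types. For any $z\in(0,1)$ there are at most $z^{-N_\lambda}(1-z)^{-4|C_\lambda|}$ such multisets. Take $z=\tau/Q$.

The vector $y^\lambda$ is determined by the lists and multisets at the levels $\lambda'\ge\lambda$. With self-delimiting encodings, it is thus determined by a string of length

$$H_\lambda\lesssim\sum_{\lambda'\ge\lambda}\Big(1+s_{\lambda'}+N_{\lambda'}\log\frac Q\tau+\frac\tau Q|C_{\lambda'}|\Big).$$

By (2), (3) and (6),

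$$\Gamma:=\sum_\lambda\lambda^2(H_\lambda+\log n)\lesssim\varepsilon\delta .$$

*4) Union bound.* Each $\zeta_b$ has variance at most $\delta$. Apply Bernstein's inequality to the vector decoded from each string of each length $H$, with failure probability $2e^{-2H}n^{-5}$. Summing over strings and levels, the following holds with probability at least $1-n^{-3}$, for all $g$ and $\lambda$:

$$\Big|\sum_b\zeta_by_b^\lambda\Big|\lesssim\Big(\delta\lambda^2(H_\lambda+\log n)\sum_by_b^\lambda\Big)^{1/2}+\lambda^2(H_\lambda+\log n).$$

Here we used $0\le y_b^\lambda\le9\lambda^2$. Since $\sum_{\lambda,b}y_b^\lambda\le1$, Cauchy–Schwarz bounds the sum over $\lambda$ by $C(\sqrt{\delta\Gamma}+\Gamma)\lesssim\sqrt\varepsilon\,\delta$. Adding (7) completes the proof. ∎

### C. Proof of Lemma III.2: large levels

Put $L=\log n$ and $R=L/\delta$. Then $L\le R\le L^{K+1}$ and $\tau=\gamma^6/R$. Call a level *large* if $\lambda\ge R^{-4}$, and *small* otherwise. For each of the two groups we construct lists with loss $\lesssim\gamma$, cost $\lesssim\gamma\delta$ and size at most $R^{C_K}$. This proves the lemma.

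**Lemma A.1.** Let $E\subset\mathbb Z$ be finite. Let $(v_b)_{b\in E}$ be vectors in a finite-dimensional real space such that $a+b=c+d$ implies $v_a+v_b=v_c+v_d$. Suppose they can be partitioned into $\nu$ linearly independent families. Then every polynomial $h$ with spectrum in $E$ satisfies

$$\|h\|_4^4\le108\,\nu\,\|h\|_2^4 .$$

*Proof.* Identify the space with $\mathbb R^s$ and extend each family to a basis. For invertible $S$, consider

$$\sum_v\log\|Sv\|^2-\nu\log\big((\det S)^2\big),$$

where the sum runs over all $\nu$ bases. By Hadamard's inequality this is bounded below. Choose $S$ within $1/10$ of the infimum, and put $u_b=Sv_b/\|Sv_b\|$.

Compose $S$ with the map that shrinks a unit direction $u$ by the factor $1/\sqrt2$. The functional changes by at most $\nu\log2-\frac12\sum_b\langle u_b,u\rangle^2$. Therefore $\sum_b\langle u_b,u\rangle^2\le2\nu$ for every unit vector $u$.

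Call $a,b$ *close* if $|\langle u_a,u_b\rangle|\ge1/3$. Each index is close to at most $18\nu$ indices. In a relation $Sv_a+Sv_b=Sv_c+Sv_d$, take the inner product with the longest of the four vectors. This shows that its index is close to one of the other three.

Now

$$\|h\|_4^4\le\sum_{a+b=c+d}|\hat h(a)\hat h(b)\hat h(c)\hat h(d)|.$$

There are six possible positions for a close pair. Given that pair, the other two indices determine each other and contribute at most $\|h\|_2^2$. The sum over close pairs is at most $18\nu\|h\|_2^2$. ∎

Split the large levels into $O(K)$ windows of the form $[\mu,\mu L^{1/10})$, with $\mu\ge R^{-4}$. It suffices to treat one window. Let $W$ be the union of its sets $B_\lambda$, and assume $W$ is nonempty.

*1) Words.* Let $q=2K+2$, so that $R^{1/q}\le\sqrt L$. Choose a maximal set $\Lambda\subset W$ whose $q$-fold sums are distinct up to order, and let $r=|\Lambda|\le R^8$. Expanding the power gives $\|g_\Lambda\|_{2q}^{2q}\le q!\,\|g_\Lambda\|_2^{2q}$. So by (5),

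$$r\mu^2\le q\,\tau^{1-1/q}\le q\,\delta L^{-1/2}. \tag{8}$$

A *word* is a vector in $\mathbb R^r$ that is a signed sum of at most $2q$ basis vectors, divided by an integer in $[1,q]$. There are at most $R^{C_K}$ words.

Let $\pi:\mathbb R^r\to\mathbb R$ be the linear map sending the basis vectors to the elements of $\Lambda$. Each $b\in W$ equals $\pi(w_b)$ for some word $w_b$. For $b\in\Lambda$ this is clear. Otherwise maximality gives a nontrivial equality of two $q$-fold sums in $\Lambda\cup\{b\}$. After common terms are cancelled, $b$ remains on exactly one side, and we solve for it.

*2) A real model.* Let $\mathcal R$ be the span of the vectors $w_a+w_b-w_c-w_d$ over all solutions of $a+b=c+d$ in $W$. Let $v_b$ be the class of $w_b$ in $\mathbb R^r/\mathcal R$. The map $\pi$ vanishes on $\mathcal R$, so $\pi(v_b)=b$. In particular $v_b\ne0$.

The space $\mathcal R$ has a basis consisting of at most $r$ of its generators. So $r$ and $\mathcal R$ can be specified in $\lesssim r\log R$ bits, *without* revealing the integers in $\Lambda$.

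*3) Independent families.* Let $\nu=\lceil R/\gamma\rceil$, and start with $\nu$ empty families. Go through $W$ in order of decreasing level. Put $b$ in the first family whose vectors do not span $v_b$, if there is one.

Let $E$ be the union of the families. By Lemma A.1 and (5),

$$\|g_E\|_2^2\le\sqrt{108\,\nu\tau}\lesssim\gamma. \tag{9}$$

Some family $I$ has $\sum_{a\in I}\lambda_a^2\le1/\nu$. For $b\in W\setminus E$, the vector $v_b$ lies in the span of $\{v_a:a\in I,\ \lambda_a\ge\lambda_b\}$.

*4) The lists.* The string for level $\lambda$ records $r$ and $\mathcal R$. It also records the pairs $(w_a,a)$ for $a\in I$ with $\lambda_a\ge\lambda$, at $O(L)$ bits each. These data determine $\pi$ on the span of the recorded $v_a$.

Let $C_\lambda$ be the set of values in $[n]$ that $\pi$ takes on words whose classes lie in that span. Then $B_\lambda\setminus C_\lambda\subset E$, so (9) bounds the loss. The size is at most $R^{C_K}$. By (3) and (8), the cost is

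$$\lesssim\mu^2L^{1/5}\,r\log R+L/\nu\lesssim\delta L^{-3/10}\log R+\gamma\delta\lesssim\gamma\delta$$

for large $n$.

### D. Proof of Lemma III.2: small levels

Put $p=\gamma/R$ and $t=\sqrt R/\gamma^2$. Then

$$pt^2=\gamma^{-3}\ge8,\qquad t\sqrt\tau=\gamma .$$

For each $b$ in a small level, choose $\omega_b\in\{\pm1,\pm i\}$ so that $\varphi_b=\sqrt2\operatorname{Re}(\omega_b\chi_b)$ satisfies $\langle g,\varphi_b\rangle\ge\lambda_b$. This is possible because $g$ is real. The $\varphi_b$ are real, orthonormal and bounded by $\sqrt2$. Order these indices by decreasing level, and numerically within each level.

*1) Riesz products.* For a set $I$ of these indices, define

$$h_I=\sum_{a\in I}\lambda_a\varphi_a,\qquad\mathcal E_I=\sum_{a\in I}\lambda_a^2,\qquad M_I=\prod_{a\in I}\Big(1+\frac{i\lambda_a\varphi_a}{t}\Big).$$

From $\log(1+iy)=iy+y^2/2+O(|y|^3)$ we get

$$\operatorname{Re}M_I=\Big(1+\frac{1}{2t^2}\sum_{a\in I}\lambda_a^2\varphi_a^2\Big)\cos\frac{h_I}t+O(\mathcal E_It^{-3}).$$

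Let $\Psi(z)=z^2-2t^2(1-\cos(z/t))\ge0$. Since $\int h_I^2=\mathcal E_I\le1$ and $\int(1-\cos(h_I/t))\le\mathcal E_I/(2t^2)$, we obtain

$$\|\operatorname{Re}M_I-1\|_1\lesssim\frac{\mathcal E_I}{t^2},\qquad2t^2\!\int(\operatorname{Re}M_I-1)=\int\Psi(h_I)+O(1/t). \tag{10}$$

*2) An exceptional set.* Build a set $X$ by going through the indices in order. At $b$, let $M_b$ be the Riesz product over the elements already in $X$, and let

$$Z_b=t\,\langle\operatorname{Im}M_b,\varphi_b\rangle .$$

Add $b$ to $X$ if $|Z_b|\le\gamma^2\lambda_b$.

Telescoping gives $t^2\int(\operatorname{Re}M_X-1)=-\sum_{b\in X}\lambda_bZ_b\le\gamma^2$. By (10), $\int\Psi(h_X)\lesssim\gamma^2$ for large $n$. Since $\Psi(z)\ge z^2/2$ for $|z|>3t$,

$$\mathcal E_X\le\langle g,h_X\rangle\le3t\|g\|_1+\big\|h_X\mathbf 1_{|h_X|>3t}\big\|_2\lesssim\gamma.\tag{11}$$

So $X$ may be left out of the lists. Every other index has $|Z_b|>\gamma^2\lambda_b$. We will locate most of those indices from a small sample of $X$.

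*3) Sampling.* Fix a small level $\lambda$, and let $X_\lambda=\{a\in X:\lambda_a\ge\lambda\}$. Sample each $a\in X_\lambda$ independently with probability

$$p_a=\min\{1,\,p\lambda_a/\lambda\}\ge p,$$

and let $\xi_a$ be its indicator. This randomness is auxiliary and unrelated to $\zeta$. For $I\subset X_\lambda$ put

$$\tilde M_I=\prod_{a\in I}\Big(1+\frac{i\xi_a\lambda_a\varphi_a}{p_at}\Big).$$

Pointwise on the circle,

$$\mathbb E\tilde M_I=M_I,\qquad\mathbb E|\tilde M_I|^2\le e^{2\mathcal E_I/(pt^2)}\le1+\mathcal E_I\le2. \tag{12}$$

For $b\in B_\lambda\setminus X$, let $\tilde M_b$ be the product over the predecessors of $b$ in $X$, all of which lie in $X_\lambda$. Put $\tilde Z_b=t\langle\operatorname{Im}\tilde M_b,\varphi_b\rangle$, so that $\mathbb E\tilde Z_b=Z_b$.

For $d\ge1$, let $F(d)$ be the largest modulus of a Fourier coefficient at $\pm d$ of any $\tilde M_I$ with $I$ an initial segment of $X_\lambda$. We claim that

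$$\mathbb E\sum_{d\ge1}F(d)^2\lesssim L^2. \tag{13}$$

By (10) and (12), $\mathbb E\|\tilde M_I-1\|_2^2\lesssim\mathcal E_I$. The increment of the partial products across an interval $I$ of the order is $\tilde M_I-1$ times an independent product. By (12), its expected squared norm is also $\lesssim\mathcal E_I$.

Now argue as in the Rademacher–Menshov theorem. Each initial segment is a union of $O(L)$ dyadic intervals of positions. So $F(d)^2$ is at most $O(L)$ times the sum, over all dyadic intervals, of the squared moduli of the increment's coefficients at $\pm d$. Each index lies in $O(L)$ dyadic intervals, so Parseval's identity gives (13).

*4) Variances.* Let $\psi$ be real and bounded. The quantity $\langle\operatorname{Im}\tilde M_I,\psi\rangle$ is affine in each $\xi_a$, with slope $\frac{\lambda_a}{p_at}\langle\operatorname{Re}\tilde M_{I\setminus a},\varphi_a\psi\rangle$. Also $\tilde M_{I\setminus a}=\tilde M_I$ on the event $\xi_a=0$. That event has probability $1-p_a$ and is independent of $\tilde M_{I\setminus a}$. The Efron–Stein inequality therefore gives

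$$\operatorname{Var}\langle\operatorname{Im}\tilde M_I,\psi\rangle\le\sum_{a\in I,\ p_a<1}\frac{\lambda_a^2}{p_at^2}\,\mathbb E\langle\operatorname{Re}\tilde M_I,\varphi_a\psi\rangle^2. \tag{14}$$

The same holds with $\operatorname{Re}$ and $\operatorname{Im}$ exchanged.

Write $c_{ab}=\langle\operatorname{Re}\tilde M_b,\varphi_a\varphi_b\rangle$. When $p_a<1$ we have $\lambda_a^2/p_a=\lambda^2p_a/p^2$. So (14) yields

$$\operatorname{Var}\tilde Z_b\le\frac{\lambda^2}{p^2}\sum_{a\in X_\lambda}p_a\,\mathbb Ec_{ab}^2 . \tag{15}$$

There are two bounds on $c_{ab}$:

$$|c_{ab}|\lesssim F(|a-b|)+F(a+b),\qquad\mathbb Ec_{ab}^2\lesssim t^{-4}. \tag{16}$$

The first follows by expanding $\varphi_a\varphi_b$, since $a\ne b$.

For the second, orthogonality and (10) give

$$|\mathbb Ec_{ab}|=|\langle\operatorname{Re}M_b-1,\varphi_a\varphi_b\rangle|\lesssim t^{-2}.$$

For the variance, use the exchanged form of (14) with $\psi=\varphi_a\varphi_b$, followed by Bessel's inequality. All levels involved are below $R^{-4}$, so for large $n$

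$$\operatorname{Var}c_{ab}\le\frac{R^{-8}}{pt^2}\,\mathbb E\|\tilde M_b\varphi_a\varphi_b\|_2^2\le R^{-8}\le t^{-4}.$$

*5) Popular sums and differences.* Before sampling, we choose a set $D\subset[2n]$ that decides which bound in (16) to use. For $b\in B_\lambda\setminus X$, use the following terms.

- A *link* of $b$ is a number $|a-b|$ or $a+b$ with $a\in X_\lambda$.
- A *neighbor* of $b$ is an $a\in X_\lambda$ with $|a-b|\in D$ or $a+b\in D$.
- The index $b$ is *light* if the sum of $p_a$ over its neighbors is less than $1/\gamma$, and *heavy* otherwise.

Start from $D=\emptyset$. While some $d\notin D$ is a link of more than $R^{-5}|B_\lambda|$ light indices, add $d$ to $D$.

A light index has fewer than $1/(\gamma p)$ neighbors, hence fewer than $2/(\gamma p)$ links in $D$. So each index is counted in at most $1+2/(\gamma p)$ steps. The process therefore stops with

$$|D|\lesssim R^6/\gamma^2 .$$

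Now sum (15) over the indices $b$ that are light at the end. For neighbors use the second bound in (16), and for the other $a$ use the first. Each $d\notin D$ is a link of at most $R^{-5}|B_\lambda|$ light indices, and each pair $(b,d)$ comes from at most two values of $a$. With (13), for large $n$,

$$\sum_{b\text{ light}}\operatorname{Var}\tilde Z_b\lesssim\frac{\lambda^2|B_\lambda|}{p^2}\Big(\frac1{\gamma t^4}+\frac{L^2}{R^5}\Big)\lesssim\gamma^5\lambda^2|B_\lambda|. \tag{17}$$

*6) The lists.* The string for level $\lambda$ records $D$ and the triples $(a,\lambda_a,\omega_a)$ of the sampled indices, at $O(L)$ bits per item. Unsampled indices contribute factors equal to $1$, so these data determine $F$. Let $C_\lambda$ consist of those $b\in[n]$ for which

$$F(b)\ge\frac{\gamma^2\lambda}{3t},\qquad\text{or}\qquad\{|a-b|,\,a+b\}\cap D\ne\emptyset\ \text{ for some sampled }a .$$

*Loss.* A heavy index is missed only if none of its neighbors is sampled. This has probability at most $e^{-1/\gamma}\le\gamma$.

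Since $|\tilde Z_b|\le\sqrt2\,tF(b)$, a light index is missed only if $|\tilde Z_b|<\gamma^2\lambda/2$. But $|\mathbb E\tilde Z_b|>\gamma^2\lambda$. By Chebyshev's inequality and (17), the expected number of missed light indices is $\lesssim\gamma|B_\lambda|$.

Summing over the small levels and adding (11), the expected loss is $\lesssim\gamma$.

*Cost.* By (3), the expected cost is

$$\lesssim L\sum_{a\in X}\sum_{\lambda\le\lambda_a}p\lambda\lambda_a+L\,R^{-8}\,\frac{R^6}{\gamma^2}\lesssim Lp+\frac{\delta}{\gamma^2R}\lesssim\gamma\delta .$$

*Size.* We have $\lambda^2|X_\lambda|\le1$. So (13) gives

$$\lambda^2\,\mathbb E|C_\lambda|\lesssim\gamma^{-4}t^2L^2+|D|\le R^7 .$$

There are $O(L)$ levels, so the expected size is $\lesssim R^8$.

By Markov's inequality, some outcome of the sampling has loss, cost and size each at most four times its expectation. The strings of that outcome give the required lists. Together with Section C, this proves Lemma III.2. ∎
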